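\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ps}{\mathbb{P}}
\newcommand{\Qs}{\mathbb{Q}}
\newcommand{\Ns}{\mathbb{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}

\title{Equivariant Networks for Hierarchical Structures:\\ Normal Form and Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetry group of a nested structure is a wreath product. For transitive groups, Wang, Albooyeh and Ravanbakhsh proved that an equivariant linear layer is an inner map plus an outer map applied to pooled values. We extend this decomposition from one linear layer to entire networks, for arbitrary permutation groups and hidden tensors of any order $k$. Each such network consists of an inner network, pooling, an outer network and broadcasting, followed by a pointwise map. It follows that \emph{every continuous} equivariant map has this form, and that a hierarchy has universal networks of order $k$ exactly when each of its levels does. We then study how many layers universality requires. For hierarchies of sets and sequences of size at least four, we find the exact number at first order. For $d$ levels of large sets, the number is $d$ at every fixed order. For $d$ nontrivial levels of size at most $n\le k$, with $n$ fixed, it is $\Theta(1+d/\log k)$, whatever the groups are.
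\end{abstract}

\section{Introduction}

Many kinds of data are nested. A scene is a set of objects, each of which is a set of points, and a voxelized point cloud is a grid of sets. Suppose a group $K$ acts on the $Q$ points of each inner structure, and a group $H$ permutes the $P$ inner structures. The whole object then has the symmetry of the wreath product $K\wr H$. Wang, Albooyeh and Ravanbakhsh \cite[Theorem 4.1]{wang} showed that, for transitive actions, its equivariant linear maps are $W=W_H\otimes \mathbf 1_Q\mathbf 1_Q^\top+I_P\otimes W_K$, where $W_H$ and $W_K$ are equivariant for the two levels. In coordinates,
\begin{equation}\label{eq:wang}
(Wx)_{p,q}=(W_Kx_p)_q+(W_Hy)_p,\qquad y_p=\sum_q x_{p,q}.
\end{equation}

This describes one layer, but it does not tell us what a stack of layers computes. For some intuition, take four sets of four bits each. In one input the sets contain $1,1,1,1$ ones, and in another they contain $0,2,1,1$ ones. Through \eqref{eq:wang}, a point sees its own set and the union of all sets. A point of the last set therefore cannot tell the inputs apart, however the bits are encoded. A second layer resolves the ambiguity. So does a single layer whose features are indexed by pairs of points. For a general hierarchy, we would like to know whether such ambiguities can be resolved at all, and how the number of layers trades against the order of the tensors.

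Our main structural result is that the shape of \eqref{eq:wang} persists for whole networks, at every tensor order and with no assumption on the actions. This reduces universality for a hierarchy to universality for its levels, and it shows that the sum of their depths is enough. We complement it with lower bounds on depth that hold for any number of channels.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} treats arbitrary groups, first for linear maps and then for networks. Section~\ref{sec:app} applies the theory to sets and sequences. The proofs are in the appendices.

\section{Related Works}\label{sec:related}

Equivariant linear layers are known for sets \cite{zaheer}, for higher-order tensors \cite{ign}, and for wreath products of transitive groups \cite{maron20,wang}. The orbits of a wreath product on tuples are classical \cite{cameron}. For $K\wr S_P$ with $K$ acting regularly, the equivariant maps between tensor powers are described by colored partition diagrams \cite{bloss,likeng}.

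Networks with hidden tensors of high enough order are universal for every permutation group \cite{maron19,rav}. First order suffices for regular actions \cite{rav} and for sets, where a single layer that mixes the points is enough \cite{segol}. It can fail even for $2$-closed groups \cite{pal}. Pevn\'y and Kova\v r\'ik \cite{pevny} prove invariant universality on nested sets by pooling once per level. In general, deep networks approximate the maps that respect their separation power \cite{chen,pacini}. Those results leave the separation power of a given hierarchy, and the depth needed to reach it, to be determined.

Several of our tools come from elsewhere. We measure separation by a bijective game in the style of Hella \cite{hella}, and we combine games for the levels in the style of Feferman and Vaught \cite{fv}; compare also the study of products of coherent configurations in \cite{ep}. The hard inputs use the pigeonhole solution of the Prouhet--Tarry--Escott problem \cite{hw}, and the principle that degrees multiply under block composition, familiar from Boolean complexity \cite{sherstov}. One upper bound uses a theorem of Gr\"unbaum and Moore \cite{gm}; see \cite{pebody,casper} for its extensions.

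\paragraph{Relation to Sverdlov et al.}
The proof of \eqref{eq:wang} in \cite{wang} uses transitivity, and the formula can fail without it. Sverdlov, Springer and Dym \cite{sverdlov} (see also \cite{thesis}) remove the assumption on the inner group. They find all linear maps $V^P\to V^P$ equivariant to $K\wr S_P$, for any real representation $V$ of a finite group $K$. Our Theorem~\ref{th:linear} contains both results, by an elementary extension of the classical orbit count. Our main contributions are Theorems~\ref{th:main}, \ref{th:depth} and~\ref{th:app}, which concern nonlinear maps. We know of no earlier normal form or matching depth bounds of this kind.

\section{Preliminaries}\label{sec:prelim}

\subsection{Group Action}
Let $G$ be a permutation group on a finite nonempty set $\Ns$, whose size is the \emph{degree} of $G$. An \emph{input} is a function $x:\Ns\to\R^C$, and $(gx)_{gu}=x_u$. The group also acts entrywise on tuples. We write $\bu\sim\bu'$ when two tuples, or two pairs of tuples, lie in one orbit. The set of tuples of lengths $1,\dots,k$ is $\Ns^{[k]}$, and $x_\bu$ is the list of values of $x$ along $\bu$. A group is \emph{regular} if exactly one element takes any given point to any given point. The cyclic group $C_n$ and the translations of a periodic grid are examples.

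\subsection{Equivariant Networks}
A \emph{network of order $k$ and depth $L\ge1$} computes features on $\Ns^{[k]}$ by
\begin{equation}\label{eq:net}
z_0(\bu)=\phi_0(x_\bu),\qquad
z_t(\bu)=\phi_t\Big(\sum_{\bv\in\Ns^{[k]}}W_t(\bu,\bv)\,z_{t-1}(\bv)\Big),
\end{equation}
and returns $F(x)_u=z_L(u)$ for $u\in\Ns$. Here $x_\bu$ is padded with zeros to length $k$, the \emph{pointwise maps} $\phi_t$ are continuous, and the matrix $W_t(\bu,\bv)$ depends only on the orbit of $(\bu,\bv)$. In other words, $W_t$ is an arbitrary equivariant linear layer. The number of channels is finite but unrestricted. For $k=1$ and a wreath product of transitive groups, the $W_t$ are the layers \eqref{eq:wang}.

We define $L_k(G)$ as the least $L$ such that every continuous equivariant map $(\R^C)^\Ns\to(\R^{C'})^\Ns$, for all $C$ and $C'$, is a network of order $k$ and depth $L$. It is $\infty$ if there is no such $L$. We define $I_k(G)\le L_k(G)$ in the same way for continuous invariant functions, whose value is to be returned at every point.

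These numbers do not change if we only ask for uniform approximation on compact sets (Claim~\ref{cl:game}). They also govern ordinary equivariant multilayer perceptrons. A perceptron with $L$ linear layers is a special case of \eqref{eq:net}, with a constant channel supplying the biases. Conversely, we can approximate each $\phi_t$ with one hidden layer \cite{leshno} and merge adjacent linear maps. So \eqref{eq:net} is a locally uniform limit of equivariant ReLU perceptrons with $L+1$ hidden layers.

\section{Equivariant Networks for Product Groups}\label{sec:main}

Let $H$ act on $\Ps$ and $K$ on $\Qs$, of sizes $P$ and $Q$. We begin with the direct product, where a closed form for the linear layers does not make universality pass from the factors to the product.

\subsection{Direct Product of Groups}
\begin{example}[Exchangeable Matrices]\label{ex:direct}
We have $L_1(S_4)=1$, but $I_1(S_4\times S_4)=\infty$ on $4\times4$ matrices. This is the familiar obstruction from regular graphs \cite{chen}. Compare the matrices $I+\Pi$, where the permutation matrix $\Pi$ is either a $4$-cycle or two disjoint transpositions. Their bipartite graphs have one and two components, so their orbits differ. A first-order layer sees an entry, its row sum, its column sum and the total. By induction, every feature is a function of the entry alone, and it is the same function for both matrices.
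\end{example}

\subsection{Wreath Product of Groups}
An element $(h,(g_p)_{p\in\Ps})$ of $K\wr H=K^P\rtimes H$ sends $(p,q)$ to $(hp,g_{hp}q)$. We call $\{p\}\times\Qs$ a \emph{fiber}, and write $x_p$ for the restriction of an input to it.

\subsubsection{Linear Maps of Every Order}
In this subsection only, $K$ may be any group. Let $V_1,\dots,V_m$ be finite-dimensional real representations of $K$, so that $K\wr H$ acts on each $V_i^P$. A linear map between tensor products of such spaces is a tensor $W\in V_1^P\otimes\dots\otimes V_m^P$, once the input factors are replaced by their duals. The map is equivariant exactly when the tensor is invariant. The tensor has a block $W[\bp]\in V_1\otimes\dots\otimes V_m$ for each $\bp\in\Ps^m$.

\begin{theorem}\label{th:linear}
The $K\wr H$-invariant tensors are exactly the sums of tensors of the form
\begin{equation}\label{eq:linear}
W[\bp]=\begin{cases}
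W_H\big((p_J)_{J\in\pi}\big)\displaystyle\bigotimes_{J\in\pi}W_{K,J}&\text{if $\bp$ has a constant value $p_J$ on each $J\in\pi$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Here $\pi$ is a partition of $\{1,\dots,m\}$, the function $W_H:\Ps^\pi\to\R$ is $H$-invariant, and $W_{K,J}\in(\bigotimes_{i\in J}V_i)^K$. The space of invariant tensors has dimension $\sum_\pi\eta_{|\pi|}\prod_{J\in\pi}\kappa_J$, where $\eta_j$ is the number of $H$-orbits on $j$-tuples of distinct points and $\kappa_J=\dim(\bigotimes_{i\in J}V_i)^K$.
\end{theorem}

See Appendix~\ref{app:linear} for the proof. For $m=2$ and transitive permutation actions, the two partitions give the two terms of \eqref{eq:wang}. For $H=S_P$, $V_1=V$ and $V_2=V^*$, they give the layers of \cite{sverdlov}.

\begin{example}[Second-Order Layer for a Set of Sets]
A layer from pairs to pairs has $m=4$. For $S_Q\wr S_P$ with $P,Q\ge4$, each $\eta_j$ is $1$ and the $\kappa_J$ are the Bell numbers $1,2,5,15$. The layer has $15+4\cdot5+3\cdot4+6\cdot2+1=60$ parameters, against $225$ for the direct product.
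\end{example}

\subsubsection{Normal Form of a Network}
Every layer of a network for $K\wr H$ can exchange information between the levels, and its tuples can mix points of several fibers. The next theorem shows that it is always enough to process the fibers first and the outer structure afterwards.

\begin{theorem}\label{th:main}
Let $K$ and $H$ be arbitrary permutation groups, and let $k\ge1$. A map $F$ is a network of order $k$ for $K\wr H$ if and only if
\begin{equation}\label{eq:main}
F(x)_{p,q}=\psi\big(\Phi_K(x_p)_q,\ \Phi_H(y)_p\big),\qquad y_p=\sum_{q}\Phi_K(x_p)_q,
\end{equation}
where $\psi$ is continuous and $\Phi_K,\Phi_H$ are networks of order $k$ for $K$ and $H$. If $F$ has depth $L$, both $\Phi_K$ and $\Phi_H$ can be chosen of depth $L$. Moreover, every continuous $K\wr H$-equivariant map has the form \eqref{eq:main} with continuous equivariant $\Phi_K$ and $\Phi_H$.
\end{theorem}

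See Appendix~\ref{app:main} for the proof. Equation~\eqref{eq:main} is the nonlinear form of \eqref{eq:wang}, which we recover by taking $\Phi_K(x_p)=(W_Kx_p,x_p)$ and linear $\Phi_H$ and $\psi$. The identity is exact on the whole input space. It also holds when the networks for $K$ or $H$ are not universal, and in that case it says precisely what the hierarchy can compute.

\subsubsection{Deeper Hierarchies}
From now on $G=G_1\wr\dots\wr G_d$, where $G_i$ has degree $n_i$ and $G_1$ is the innermost level. The product is associative, so consecutive levels can be merged into one.

\begin{corollary}\label{cor}
For every $k$,
\[
\max_iL_k(G_i)\le L_k(G)\le\sum_iL_k(G_i),
\]
and the same holds for $I_k$. In particular, the least order at which networks for $G$ are universal is the largest of the least orders for its levels.
\end{corollary}

Thus the failure in Example~\ref{ex:direct} cannot occur in a hierarchy. Nesting never raises the order that is needed. It does raise the depth.

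\begin{theorem}\label{th:depth}
\begin{enumerate}
\item[(a)] If no $G_i$ is trivial, then
\[
L_k(G)\ge I_k(G)\ge\Big\lfloor\frac{d}{2\lceil\log_2(k+1)\rceil}\Big\rfloor .
\]
If $2\le n_i\le n\le k$ for all $i$, then $L_k(G)\le\big\lceil d/\lfloor\log_nk\rfloor\big\rceil$.
\item[(b)] If all $G_i$ have the same degree, then
\[
\tfrac12\sum_i\big(I_k(G_i)-1\big)\le I_k(G)\le\sum_iI_k(G_i).
\]
\end{enumerate}
\end{theorem}

The corollary is proved in Appendix~\ref{app:main} and the theorem in Appendix~\ref{app:depth}. By (a), a universal network of fixed depth needs order exponential in the number of levels. For levels of bounded degree, exponential order is also enough. Part (b) is an analogue for depth of the observation in \cite{wang} that parameter counts add across levels.

\section{Application: Hierarchies of Sets and Sequences}\label{sec:app}

The examples in \cite{wang} are built mainly from sets, sequences and grids. For such levels we can be much more precise.

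\begin{theorem}\label{th:app}
The following statements hold for $L_k$, and also with $I_k$ in its place.
\begin{enumerate}
\item[(a)] Suppose each $G_i$ is $S_{n_i}$ or is regular, with $n_i\ge4$. Then
\[
L_1(G)=d-\#\{i: G_i=S_{n_i}\text{ and }G_{i+1}\text{ is regular}\}.
\]
\item[(b)] Suppose $G_i=S_{n_i}$ and $n_i\ge(k+1)^8$ for all $i$. Then $L_k(G)=d$.
\item[(c)] Suppose $d_S$ levels equal $S_n$, with $n\ge2$, and the other $d_C$ levels are cyclic groups $C_{n_i}$ with arbitrary $n_i\ge2$. The levels may come in any order. Then for every $k$,
\[
\frac D{45}\le L_k(G)\le6D,\qquad\text{where}\quad
D=1+\frac{d_S\log_2\min(n,k+1)+d_C}{\log_2(k+1)}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:app} for the proof. By (b), pooling once per level is optimal for large nested sets, and higher order does not save even one layer. The size threshold does not depend on $d$. By (c), sequences behave differently: in a deep hierarchy, order $k$ saves a factor of about $\log k$, however long the sequences are.

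\begin{example}[Two Levels]
With sizes at least four, a set of sets, a set of sequences and a sequence of sequences each need exactly two layers \eqref{eq:wang}. A sequence of sets needs one. Both bounds in Corollary~\ref{cor} are therefore attained.
\end{example}

\begin{example}[Point Clouds]
The point-cloud model of \cite{wang} is a periodic grid of sets. With a fixed number of points per voxel, one of its layers is universal when it has a full kernel and is placed between two pointwise maps. If the voxels are nested at $j$ resolutions, the exact number of layers is $j$, again for sizes at least four.
\end{example}

\section*{Conclusion}
Pooling and broadcasting account for all equivariant networks on a hierarchy, and for all continuous equivariant maps. The tensor order needed for universality is set by the hardest level, while the depth accumulates over the levels. Our network results concern inputs attached to the leaves, and they do not bound the number of channels. We have not optimized the constants in Theorem~\ref{th:app}(b,c).

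\section*{Broader Impact}
This work is theoretical. It can rule out architectures that are too shallow to be universal on nested data, but it makes no claim about training or generalization.

\appendix

\section{Proof of Theorem \ref{th:linear}}\label{app:linear}

\begin{proof}
A tensor is invariant under $H$ exactly when $W[h\bp]=W[\bp]$ for all $h$ and $\bp$. An element $(g_p)_p$ of $K^P$ acts on the block $W[\bp]$ by $g_{p_1}\otimes\dots\otimes g_{p_m}$. Both kinds of element fix \eqref{eq:linear}, and together they generate $K\wr H$.

Conversely, let $\pi$ be the partition of the positions of $\bp$ by equal entries. Then $K^P$ acts on $W[\bp]$ through one independent copy of $K$ for each $J\in\pi$. When a group acts only on the factor $U$ of $U\otimes U'$, expanding in a basis of $U'$ shows that the fixed space is the fixed space of $U$ tensored with $U'$. Applying this to each copy, we see that $W[\bp]$ is fixed exactly when it lies in $\bigotimes_{J\in\pi}(\bigotimes_{i\in J}V_i)^K$. An invariant tensor is therefore a free choice of one element of this space for each $H$-orbit of tuples $\bp$. There are $\eta_{|\pi|}$ orbits with partition $\pi$. Taking $W_H$ to be the indicator of such an orbit, and each $W_{K,J}$ from a basis, gives a basis of the stated form and size.
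\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{What a Network Can Distinguish}
Fix the order $k$. For tuples $\bu,\bu'$ of the same length between $0$ and $k$, and an integer $t$, define $(x,\bu)\equiv_t(x',\bu')$ as follows.
\begin{itemize}
\item For $t<0$ it means $\bu\sim\bu'$.
\item For $t=0$ it means $\bu\sim\bu'$ and $x_\bu=x'_{\bu'}$.
\item For $t\ge1$ it means that some bijection $\beta$ of $\Ns^{[k]}$, called a \emph{witness}, satisfies
\begin{equation}\label{eq:witness}
(\bu,\bv)\sim(\bu',\beta\bv)\quad\text{and}\quad(x,\bv)\equiv_{t-1}(x',\beta\bv)\qquad\text{for all }\bv\in\Ns^{[k]}.
\end{equation}
\end{itemize}
For empty tuples we write $x\equiv_tx'$. Only equality of input values matters here, so we may use any alphabet for them.

By induction, $\equiv_t$ is an equivalence relation and $(x,\bu)\equiv_t(gx,g\bu)$. The relation $(x,\bu)\equiv_t(x',\bu')$ implies $\bu\sim\bu'$ and $x\equiv_tx'$. It has a witness also for $t\le0$, namely any group element that takes $\bu$ to $\bu'$. Finally, $\equiv_t$ implies $\equiv_{t-1}$. For nonempty $\bu$, this is because $\bv=\bu$ in \eqref{eq:witness} forces $\beta\bu=\bu'$. It then follows for empty tuples by keeping the same witness.

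We use the following \emph{factorization fact}. Let $X$ be a finite disjoint union of Euclidean spaces, and let $Z:X\to\R^M$ be continuous and proper. If a continuous vector-valued $f$ is constant on the level sets of $Z$, then $f=\psi\circ Z$ for a continuous $\psi$ on $\R^M$. Indeed, $Z$ is closed, so it is a quotient map onto a closed set. The map $f$ descends to this set and extends by Tietze's theorem.

Let $\mu(z)$ list all monomials in a vector $z$ of degree at most $M'$, where $M'\ge2$. The sum of $\mu$ over a multiset of at most $M'$ vectors determines the multiset. To see this, project two multisets to a line, injectively on their union, and use Newton's identities. We always take $M'$ at least as large as the multisets involved.

The first claim is an exact version, for our model, of the known link between separation and approximation \cite{chen,pacini}.

\begin{claim}\label{cl:game}
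Let $L\ge1$.
\begin{enumerate}
\item[(i)] If $(x,u)\equiv_L(x',u')$, then $F(x)_u=F(x')_{u'}$ for every network $F$ of depth $L$.
\item[(ii)] There is a network $Z$ of depth $L$ such that $(x,u)\mapsto Z(x)_u$ is proper, and $Z(x)_u=Z(x')_{u'}$ implies $(x,u)\equiv_L(x',u')$.
\item[(iii)] $L_k(G)\le L$ if and only if $(x,u)\equiv_L(x',u')$ forces $(x,u)$ and $(x',u')$ into one orbit. Likewise, $I_k(G)\le L$ if and only if it forces $x$ and $x'$ into one orbit. The same criteria apply to approximation on compact sets.
\end{enumerate}
\end{claim}

\begin{proof}
(i) We show that $z_t$ agrees on $\equiv_t$-related pairs with nonempty tuples. This is clear for $t=0$. For $t\ge1$, use the witness to change the summation variable in \eqref{eq:net}.

(ii) Put $e_0(x,\bu)=x_\bu$ and
\[
e_t(x,\bu)=\Big(\sum_{\bv:\,(\bu,\bv)\in O}\mu\big(e_{t-1}(x,\bv)\big)\Big)_O,
\]
where $O$ runs over the orbits on pairs of tuples. Then $Z(x)_u=e_L(x,u)$ is a network of depth $L$. Suppose $e_t(x,\bu)=e_t(x',\bu')$ with $t\ge1$. For each $O$, the two multisets of values of $e_{t-1}$ coincide, so we can match their index sets while preserving $e_{t-1}$. Together these matchings form a bijection $\beta$ with $(\bu,\bv)\sim(\bu',\beta\bv)$. It is a witness, by definition if $t=1$ and by induction otherwise. For properness, note that $\|x\|^2$ is a sum of coordinates of $e_1(x,u)$, and that $e_t(x,u)$ contains $e_{t-1}(x,u)$ among its coordinates.

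(iii) If the criterion holds, every target map is constant on the level sets of $Z$. It therefore equals $\psi\circ Z$, and $\psi$ can be absorbed into $\phi_L$. Suppose instead that the criterion fails at $(x,u),(x',u')$. Consider
\[
F(z)_v=\min\big(\{1\}\cup\{\|gz-x\|:gv=u\}\big),\qquad\text{respectively}\quad f(z)=\min_g\|gz-x\|.
\]
These maps are continuous, and are equivariant and invariant respectively. The relevant one vanishes at the first pair and not at the second. By (i), it cannot be approximated on $\{x,x'\}$.
\end{proof}

Applying a witness to a tuple that lists every point gives
\begin{equation}\label{eq:full}
L_k(G)=1\qquad\text{whenever }k\ge|\Ns|.
\end{equation}

\subsection{Combining the Two Levels}
For a tuple $\bu$ in $\Ps\times\Qs$, let $\bar\bu$ be its projection to $\Ps$. Let $\bu|p$ be the tuple of inner coordinates of its entries in fiber $p$, which may be empty. Because the fibers move independently,
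\begin{equation}\label{eq:orbit}
\bu\sim\bu'\iff\text{some $h\in H$ has $h\bar\bu=\bar\bu'$ and $\bu|p\sim\bu'|hp$ for all $p$.}
\end{equation}
The same criterion applies to pairs of tuples, by concatenation. Below, each relation $\equiv$ refers to the group that acts on the set in question.

\begin{claim}\label{cl:compose}
Let $0\le r\le L$. Let $x,x'$ be inputs on $\Ps\times\Qs$, and let $y,y'$ be inputs on $\Ps$. Assume that $x_p\equiv_rx'_{p'}$ for all $p,p'$, and that $x_p\equiv_Lx'_{p'}$ whenever $y_p=y'_{p'}$. Then, for $0\le t\le L$, the two conditions
\begin{enumerate}
\item[(a)] $(y,\bar\bu)\equiv_{t-r}(y',\bar\bu')$,
\item[(b)] $(x_p,\bu|p)\equiv_t(x'_{p'},\bu'|p')$ whenever $p,p'$ are corresponding entries of $\bar\bu,\bar\bu'$,
\end{enumerate}
imply $(x,\bu)\equiv_t(x',\bu')$.
\end{claim}

\begin{proof}
For $t=0$, the conditions and \eqref{eq:orbit} give $\bu\sim\bu'$, and (b) gives equality of the values.

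Let $t\ge1$, and let $\alpha$ be a witness for (a). Fix $\bp\in\Ps^{[k]}$, and choose $h\in H$ with $h(\bar\bu,\bp)=(\bar\bu',\alpha\bp)$. For each entry $p$ of $\bp$ we have
\begin{equation}\label{eq:fiber}
(x_p,\bu|p)\equiv_t(x'_{hp},\bu'|hp).
\end{equation}
If $p$ occurs in $\bar\bu$, this is (b). Otherwise both tuples are empty. For $t\le r$, the first assumption then gives \eqref{eq:fiber}. For $t>r$, we have $(y,\bp)\equiv_{t-r-1}(y',\alpha\bp)$ with $t-r-1\ge0$. Thus $y_p=y'_{hp}$, and the second assumption gives \eqref{eq:fiber}.

Let $\gamma_p$ be a witness for \eqref{eq:fiber}. For a tuple $\bv$ with projection $\bp$, define $\beta\bv$ to have projection $\alpha\bp$ and $(\beta\bv)|hp=\gamma_p(\bv|p)$ for each entry $p$ of $\bp$. This is a bijection from the tuples over $\bp$ to those over $\alpha\bp$. As $\bp$ varies, we obtain a bijection $\beta$ of all tuples.

We have $(\bu|p,\bv|p)\sim(\bu'|hp,(\beta\bv)|hp)$ for every $p$. This follows from the choice of $\gamma_p$ if $p$ occurs in $\bp$, and from (b) if it occurs only in $\bar\bu$. Hence $(\bu,\bv)\sim(\bu',\beta\bv)$. By construction, $\bv$ and $\beta\bv$ satisfy (a) and (b) with $t-1$ in place of $t$. By induction, $\beta$ is a witness.
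\end{proof}

\subsection{Proof of the Normal Form}
\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Part 1: every network has the form \eqref{eq:main}.}
Let $F$ have depth $L$. Take the networks $Z_K,Z_H$ of depth $L$ from Claim~\ref{cl:game}(ii), and put $\Phi_K=\mu\circ Z_K$ and $\Phi_H=Z_H$. Let $x,x'$ be inputs with pooled values $y,y'$. If $y_p=y'_{p'}$, then $Z_K(x_p)$ and $Z_K(x'_{p'})$ have the same multiset of values, so $x_p\equiv_Lx'_{p'}$. Claim~\ref{cl:compose} therefore applies with $r=0$. Together with Claim~\ref{cl:game}, it shows that $F(x)_{p,q}$ is constant on the level sets of
\[
(x,p,q)\mapsto\big(\Phi_K(x_p)_q,\Phi_H(y)_p\big).
\]
This map is proper. Indeed, a bound on $\Phi_H(y)_p$ bounds $y$, hence $\sum_q\|Z_K(x_{p'})_q\|^2$ for every $p'$, and hence $x$. The factorization fact supplies $\psi$.

By \eqref{eq:full}, every continuous equivariant map is a network of order $PQ$. This also proves the last sentence of the theorem.

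\medskip\noindent\textbf{Part 2: every such map is a network.}
We prove a slightly more precise statement. Suppose a network for $K$ of depth $L'$ returns $(\xi(x_p)_q,\theta(x_p))$ at $q$, where the second part does not depend on $q$. Suppose $\Phi_H$ has depth $L''$. Then
\begin{equation}\label{eq:stack}
\psi\big(\xi(x_p)_q,\Phi_H(y)_p\big),\quad y_p=\theta(x_p),\quad\text{is a network of depth }L'+L''.
\end{equation}
First run the network for $K$ in each fiber, with weight zero on $(\bu,\bv)$ unless both tuples lie in one common fiber. Carry a constant channel along. Compose the last linear layer with the equivariant linear map that gives each tuple $\bu$ the zero-padded list of features at its entries. The copies of the constant channel mark the padding. The following pointwise map can now compute $y_{\bar\bu}$, and hence the initial feature of $\Phi_H$ at $\bar\bu$. Then replace each layer $W$ of $\Phi_H$ by the weights $Q^{-|\bv|}W(\bar\bu,\bar\bv)$, where $|\bv|$ is the length of $\bv$. Carry $\xi$ in separate channels, and absorb $\psi$ into the last pointwise map. All these weights depend only on orbits, so \eqref{eq:stack} follows.

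For \eqref{eq:main}, one extra layer for $K$ appends the sum over $q$ to the output of $\Phi_K$, and \eqref{eq:stack} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
It is enough to treat $K\wr H$. Write a continuous equivariant map as in \eqref{eq:main}. The map that returns $(\Phi_K(x_p)_q,y_p)$ at $q$ is continuous and $K$-equivariant. If $L_k(K)$ and $L_k(H)$ are finite, it is thus a network of depth $L_k(K)$, and $\Phi_H$ is a network of depth $L_k(H)$. Now \eqref{eq:stack} gives the upper bound.

For $I_k$, let $\theta$ and $\theta'$ be finite lists of invariant polynomials that separate the orbits of $K$ and $H$, each including the squared norm. Then $x\mapsto\theta'((\theta(x_p))_p)$ is proper and separates the orbits of $K\wr H$. Every continuous invariant factors through it, and \eqref{eq:stack} again applies.

For the lower bounds, we transfer any failure of the criteria in Claim~\ref{cl:game}(iii), using Claim~\ref{cl:compose} with $r=0$. If $(a,q)\equiv_L(a',q')$ is a failure for $K$, put $a$ in every fiber of $x$ and $a'$ in every fiber of $x'$. Take $y=y'$ constant, and use the points $(p,q),(p,q')$. If $(y,p)\equiv_L(y',p')$ is a failure for $H$, extend $y$ and $y'$ constantly along the fibers, and use the points $(p,q),(p',q)$. In both cases the new pairs are $\equiv_L$-related, and the relevant orbits remain distinct.
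\end{proof}

\section{Proof of Theorem \ref{th:depth}}\label{app:depth}

Call a family of inputs \emph{$r$-hard} if its members lie in distinct orbits and are pairwise $\equiv_r$-related. The constant inputs $0$ and $1$ always form a $0$-hard pair. An $r$-hard pair implies $I_k\ge r$. This is trivial for $r\le1$. For $r\ge2$, a witness gives $(x,u)\equiv_{r-1}(x',\beta u)$, and Claim~\ref{cl:game}(iii) applies.

Given inputs $(a_\ell)_\ell$ on $\Qs$, and an input $y$ on $\Ps$ whose values are indices $\ell$, let $a[y]$ be the input with fibers $a_{y_p}$.

\begin{claim}\label{cl:subst}
Let $(a_\ell)$ be $r$-hard for $K$. Suppose $(y,\bar\bu)\equiv_s(y',\bar\bu')$ with $s\ge0$, and suppose $\bu,\bu'$ have the same inner coordinates. Then $(a[y],\bu)\equiv_{r+s}(a[y'],\bu')$. If $y,y'$ lie in distinct orbits, so do $a[y],a[y']$.
\end{claim}

\begin{proof}
Apply Claim~\ref{cl:compose} with $L=t=r+s$. The two sides of its condition (b) are identical. For the last statement, an element that takes $a[y]$ to $a[y']$ has an outer part that takes $y$ to $y'$, because the $a_\ell$ lie in distinct orbits.
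\end{proof}

Thus hardness adds under substitution. To obtain $1$-hard pairs we use polynomial degrees, which multiply. Let $\nu(G)\ge1$ be the least $e$ such that invariant polynomials of degree at most $e$ separate the orbits in $\{0,1\}^\Ns$. Define $\sigma(G)$ in the same way for $\mathbb Z^\Ns$.

\begin{claim}\label{cl:degree}
\begin{enumerate}
\item[(i)] If $\nu(G)>k$, there is a binary $1$-hard pair. If $\sigma(G)\le k$, then $L_k(G)=1$.
\item[(ii)] $\nu(K\wr H)\ge\nu(K)\nu(H)$ and $\sigma(K\wr H)\le\sigma(K)\sigma(H)$.
\item[(iii)] If $K$ and $H$ are nontrivial, then $\nu(K\wr H)\ge2$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) On binary inputs, the number of tuples with prescribed values in an orbit of $\Ns^{[k]}$ is given by an invariant polynomial of degree at most $k$. If all these numbers agree on $x$ and $x'$, then $x\equiv_1x'$. This proves the first statement.

For the second, let $\beta$ witness $(x,u)\equiv_1(x',u')$. Label each point $v$ by the pair consisting of $x_v$ and the truth value of $v=u$. Do the same for $(x',u')$, and encode the labels by distinct integers. This gives integer inputs $\tilde x,\tilde x'$ with $\tilde x_\bv=\tilde x'_{\beta\bv}$. All orbit sums of monomials of degree at most $k$ then agree on them. Hence $\tilde x'=g\tilde x$ for some $g$, which means $(x',u')=(gx,gu)$.

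(ii) Choose binary $a_0,a_1$ in distinct orbits on which all $K$-invariants of degree below $\nu(K)$ agree. Choose $y,y'$ likewise for $H$. Let $f$ be a $K\wr H$-invariant of degree below $\nu(K)\nu(H)$. Averaging its monomials over $K^P$ writes $f$ as a sum of products $\prod_pf_p(x_p)$, where each $f_p$ is $K$-invariant and the degrees sum to at most $\deg f$. For binary $w$,
\[
f_p(a_{w_p})=f_p(a_0)+w_p\big(f_p(a_1)-f_p(a_0)\big).
\]
This depends on $w_p$ only if $\deg f_p\ge\nu(K)$, which happens for fewer than $\nu(H)$ factors. So $w\mapsto f(a[w])$ agrees on $\{0,1\}^\Ps$ with a polynomial of degree below $\nu(H)$. The function is $H$-invariant, so averaging makes the polynomial invariant too. Thus $f(a[y])=f(a[y'])$, although the orbits are distinct.

Next, let $x,x'$ be integer inputs in distinct orbits. The $K$-orbit sums of monomials of degree at most $\sigma(K)$ separate the finitely many orbits of their fibers. Some integer combination $f$ of these sums does so too, since its coefficients need only avoid finitely many hyperplanes. Then $(f(x_p))_p$ and $(f(x'_p))_p$ are integer inputs in distinct $H$-orbits. An $H$-invariant of degree at most $\sigma(H)$ separates them, and we compose it with $f$.

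(iii) Take $q\ne q'$ in one $K$-orbit and $p\ne p'$ in one $H$-orbit. The indicators of $\{(p,q),(p,q')\}$ and $\{(p,q),(p',q)\}$ lie in distinct orbits, and every linear invariant agrees on them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:depth}]
(a) By Claim~\ref{cl:degree}, any $2\lceil\log_2(k+1)\rceil$ consecutive levels have $\nu\ge k+1$, and hence a binary $1$-hard pair. Cut the hierarchy into as many such segments as possible, and use the constant inputs on the remainder. Repeated use of Claim~\ref{cl:subst} gives the lower bound. For the upper bound, cut into segments of at most $\lfloor\log_nk\rfloor$ levels. Each has degree at most $k$, so \eqref{eq:full} and Corollary~\ref{cor} apply.

(b) Let $n$ be the common degree. Corollary~\ref{cor} gives the upper bound, and lets us assume that each $r_i=I_k(G_i)-1$ is finite. The group $G_i$ has an $r_i$-hard pair that uses at most $n+1$ values. If $r_i=0$, take the constant inputs. Otherwise Claim~\ref{cl:game}(iii) gives a pair, and its two members have the same multiset of values.

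Suppose the levels up to $i-2$ have an $r$-hard pair. For $i=2$ we take two values on a single point, with $r=0$. Substitute the pair into binary inputs for $G_{i-1}$ with $0,1,\dots,n$ ones. By Claim~\ref{cl:subst} with $s=0$, this gives an $r$-hard family of size $n+1$. Substituting the family into the pair for $G_i$ gives an $(r+r_i)$-hard pair for the levels up to $i$.

We run this induction over the even levels, and separately over the odd levels starting from the pair for $G_1$. A remaining top level is filled with constant inputs. So $I_k(G)$ is at least both $\sum_{i\text{ even}}r_i$ and $\sum_{i\text{ odd}}r_i$.
\end{proof}

\section{Proof of Theorem \ref{th:app}}\label{app:app}

We prove upper bounds for $L_k$ and lower bounds for $I_k$. For a regular group $U$,
\begin{equation}\label{eq:one}
L_k(S_n)=L_k(U)=L_k(S_n\wr U)=1.
\end{equation}
To see this, restrict a witness for $(x,u)\equiv_1(x',u')$ to single points. It is a permutation that takes $(x,u)$ to $(x',u')$, so it is enough to show that it lies in the group. This is clear for $S_n$. For $S_n\wr U$, let $h\in U$ be the unique element that takes the fiber of $u$ to the fiber of $u'$. By \eqref{eq:witness}, the witness maps each fiber $p$ to the fiber $hp$, so it lies in $S_n\wr U$. The case $n=1$ covers $U$.

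\subsection{Trees with Equal Power Sums}

\begin{claim}\label{cl:pte}
Let $e\ge1$ and $m=(e+1)^4-2$. There are distinct sets $A,B\subseteq\{0,\dots,m\}$ with $\sum_{a\in A}a^j=\sum_{b\in B}b^j$ for $0\le j\le e$. In particular, $|A|=|B|$.
\end{claim}

\begin{proof}
Put $s=e+1$. There are $2^{m+1}$ subsets, and at most $\prod_{j=0}^e(m+2)^{j+1}=s^{2s(s+1)}$ lists of power sums. Since $\log_2s\le s-1$, we have $2s(s+1)\log_2s\le2s(s^2-1)<s^4-1=m+1$. So two subsets have the same list.
\end{proof}

Now let $m\ge2$, and let $A\ne B$ be multisets in $\{0,\dots,m\}$ with equal power sums of degrees $0,\dots,k$. Assume $n_i\ge m|A|$ for all $i$. Claim~\ref{cl:pte} provides such data if all $n_i\ge(k+1)^8$. For $k=1$ we take instead $m=2$, $A=\{0,2\}$ and $B=\{1,1\}$, which needs only $n_i\ge4$.

View an input for $G_1\wr\dots\wr G_t$ as a tree of height $t$ with values on its leaves. We define trees $T_{t,j}$ with values in $\{0,1\}$, for $0\le j\le m$, and call $j$ the \emph{type} of the root. The type of a leaf is its value. The tree $T_{1,j}$ has $j$ ones and $n_1-j$ zeros. For $t\ge2$, the children of $T_{t,j}$ are trees $T_{t-1,i}$. Their types consist of $j$ copies of $A$, then $m-j$ copies of $B$, and then $n_t-m|A|$ zeros. We fix an order of the children in each $T_{t,j}$. These trees have three properties.
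\begin{enumerate}
\item[(T1)] The number of children of any given type is an affine function of $j$.
\item[(T2)] For $t\ge2$, the power sums of the types of the children, up to degree $k$, do not depend on $j$.
\item[(T3)] Trees of the same height and different types lie in distinct orbits.
\end{enumerate}
The first two are immediate. The third follows by induction, because the multiset of types of the children determines $j$.

Put $x=T_{d,0}$ and $x'=T_{d,1}$. The types of the nodes at height $t$ form an input for $G_{t+1}\wr\dots\wr G_d$. For tuples of leaves, write $(x,\bu)\equiv^{t}_s(x',\bu')$ if two conditions hold: the tuples have the same coordinates in the lowest $t$ levels, and their tuples of ancestors at height $t$ are $\equiv_s$-related for these inputs of types.

\begin{claim}\label{cl:step}
If $G_{t+1}$ and $G_{t+2}$ are symmetric groups, then $\equiv^{t+1}_0$ implies $\equiv^{t}_1$.
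\end{claim}

\begin{proof}
Treat the nodes at height $t$ as points, with their types as values, and replace $\bu,\bu'$ by their tuples of ancestors. Call the nodes at height $t+1$ \emph{cells}. Apply Claim~\ref{cl:compose} with inner group $G_{t+1}\wr G_{t+2}$, with $r=L=1$, and with $y=y'$ constant. This reduces the problem to the points under one node of height $t+2$ in each tree, with tuples that may be empty.

The two tuples have the same coordinates within cells, and their tuples of cells have the same equalities and types. After permuting the cells on one side, we may assume that $\bu=\bu'$ and that the inputs agree on every cell that $\bu$ meets. Call the other cells \emph{free}. By (T2) and subtraction, the types of the free cells have the same power sums on both sides, in degrees $0,\dots,k$.

The \emph{pattern} of a tuple $\bv$ of length at most $k$ records its entries in non-free cells, with their positions. For the other positions, it records the partition $\pi$ according to cells, which entries coincide, and which values they carry. The pattern determines both the orbit of $(\bu,\bv)$ and the values along $\bv$. To construct a witness, it is therefore enough to show that each pattern occurs equally often on the two sides.

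Let $j_c$ be the type of the cell $c$. The number of tuples with a given pattern is
\[
\sum_{(c_J)_{J\in\pi}}\ \prod_{J\in\pi}f_J(j_{c_J}),
\]
where the $c_J$ range over distinct free cells, and $f_J(j)$ counts the ways to place the positions in $J$ inside a cell of type $j$. If $J$ requires $l_i$ distinct points of value $i$, and the cell has $N_i(j)$ such points, then
\[
f_J(j)=\prod_iN_i(j)\big(N_i(j)-1\big)\cdots\big(N_i(j)-l_i+1\big).
\]
By (T1), this is a polynomial of degree at most $|J|$ in $j$. The count is thus a symmetric polynomial of degree at most $k$ in the types of the free cells. It is determined by their power sums up to degree $k$, so it is the same on both sides.
\end{proof}

\begin{claim}\label{cl:trees}
Suppose the lowest $j\ge1$ levels are symmetric groups, and let $0\le t\le j-1$. Then $\equiv^t_0$ implies $\equiv_t$, and $\equiv^t_1$ implies $\equiv_{t+1}$.
\end{claim}

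\begin{proof}
The first implication is trivial for $t=0$. For any $t$, the first implies the second. Indeed, extend a witness on the nodes at height $t$ to the leaves by keeping the lower coordinates fixed. Then $(\bu,\bv)\sim(\bu',\beta\bv)$ and $(x,\bv)\equiv^t_0(x',\beta\bv)$ for all $\bv$. Finally, if $t+2\le j$, the second implication for $t$ and Claim~\ref{cl:step} give the first for $t+1$.
\end{proof}

\subsection{Proof of the Depth Formulas}

\begin{proof}[Proof of Theorem~\ref{th:app}(b)]
Corollary~\ref{cor} and \eqref{eq:one} give $L_k(G)\le d$. The roots of $x$ and $x'$ have children of a common type. It is $0$ if $d=1$, and any element of $B$ otherwise, because $m\ge2$. Choose leaves $u,u'$ at the same position in two such children. Then $(x,u)\equiv^{d-1}_0(x',u')$, so Claim~\ref{cl:trees} and (T3) give
\begin{equation}\label{eq:pointed}
(x,u)\equiv_{d-1}(x',u'),\qquad\text{with $x,x'$ binary and in distinct orbits.}
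\end{equation}
Hence $I_k(G)\ge d$. For $k=1$, this argument needs only $n_i\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:app}(a)]
Let $M$ be the claimed value. Merge each symmetric level with the next level if the latter is regular. This leaves $M$ levels, so \eqref{eq:one} and Corollary~\ref{cor} give $L_1(G)\le M$.

For the lower bound, cut the hierarchy after each regular level. Each resulting block has $j\ge0$ symmetric levels followed by one regular level. At the top there remain $j_0\ge0$ symmetric levels. Thus $M=j_0+\sum_{\text{blocks}}\max(j,1)$. We show that each block has a binary $\max(j,1)$-hard pair.

If $j=0$, the block is regular of degree $n\ge4$. Since $\binom n2>n$, there are two $2$-element subsets in distinct orbits. By transitivity and $k=1$, their indicators form a $1$-hard pair.

If $j\ge1$, build $T_{j+1,0}$ and $T_{j+1,1}$ for the block. By (T1) and (T2), they have equally many nodes of each type at height $j-1$. The group acting on these nodes is transitive and $k=1$, so the trees are $\equiv^{j-1}_1$-related. By Claim~\ref{cl:trees} and (T3), they form a $j$-hard pair.

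Claim~\ref{cl:subst} now gives an $(M-j_0)$-hard pair for all the blocks together. If $j_0=0$, we are done. Otherwise, substitute this pair into \eqref{eq:pointed} for the top $j_0$ levels, or use \eqref{eq:pointed} itself if there are no blocks. We obtain $\equiv_{M-1}$-related points in inputs from distinct orbits, so $I_1(G)\ge M$.
\end{proof}

\begin{claim}\label{cl:sets}
For $n\ge2$ and any permutation group $U$, possibly on one point, $\nu(S_n\wr U\wr S_n)\ge n^{1/8}$.
\end{claim}

\begin{proof}
For $n\le256$, this follows from Claim~\ref{cl:degree}(iii). Otherwise put $e+1=\lfloor n^{1/4}\rfloor\ge n^{1/8}$. Consider the binary inputs in which every bottom set under the $p$-th child of the root has $j_p$ ones. An invariant $f$ of degree at most $e$ is a polynomial of degree at most $e$ in the power sums of the bottom sets. On these inputs, each power sum of positive degree equals the corresponding $j_p$. So $f$ is given by a polynomial of degree at most $e$ in $(j_1,\dots,j_n)$, which we may symmetrize. It therefore agrees on the two inputs whose lists $(j_p)$ are the sets $A$ and $B$ of Claim~\ref{cl:pte}, padded with zeros. These inputs exist because $m+1\le n$, and they lie in distinct orbits. Hence $\nu\ge e+1$.
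\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:app}(c)]
Put $\lambda=\log_2(k+1)\ge1$ and $w=\min(1,(\log_2n)/\lambda)$, so that $D=1+d_Sw+d_C/\lambda$.

\medskip\noindent\textbf{Part 1: the lower bound.}
We use $I_k\ge1$ and $\max(1,\lfloor z\rfloor)\ge z/2$. Since $\lceil\lambda\rceil\le2\lambda$, Theorem~\ref{th:depth}(a) gives $I_k(G)\ge d_C/(8\lambda)$.

Pair the first of the $d_S$ symmetric levels with the second, the third with the fourth, and so on. Each pair, together with the levels between its members, has $\nu\ge n^{1/8}$ by Claim~\ref{cl:sets}. Put $c=\lceil8\lambda/\log_2n\rceil\le9/w$. By Claim~\ref{cl:degree}, a segment that contains $c$ pairs has $\nu\ge k+1$, and hence a binary $1$-hard pair. Claim~\ref{cl:subst} gives $I_k(G)\ge\lfloor d_S/(2c)\rfloor$, so $I_k(G)\ge d_Sw/36$. Adding the three bounds gives $D\le(1+36+8)I_k(G)$.

\medskip\noindent\textbf{Part 2: the upper bound.}
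Power sums give $\sigma(S_n)\le n$. The theorem of Gr\"unbaum and Moore \cite{gm} states that two rational-valued functions on a finite cyclic group are translates of each other if their autocorrelations $\sum_if(i+t_1)\cdots f(i+t_j)$ agree for all $j\le6$ and all shifts $t_1,\dots,t_j$. Hence $\sigma(C_{n_i})\le6$.

Put $s_i=n$ for the $d_S$ symmetric levels and $s_i=6$ for the others. Give level $i$ the weight $\min(1,(\log_2s_i)/\lambda)$. The total weight is at most $d_Sw+3d_C/\lambda$. Cut the hierarchy into as few segments as possible, subject to each segment being a single level or having $\prod s_i\le k$. Each segment has $L_k=1$, by \eqref{eq:one} or Claim~\ref{cl:degree}. By minimality, two adjacent segments together have $\prod s_i\ge k+1$, and therefore weight at least $1$. Corollary~\ref{cor} now gives
\[
L_k(G)\le1+2\big(d_Sw+3d_C/\lambda\big)\le6D.\qedhere
\]
\end{proof}

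\end{document}
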